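# Sharing Vector-Valued Weights in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight-sharing penalty $\mathcal R(w)=\frac1{d-1}\sum_{i<j}\|w_i-w_j\|$ ties together weights $w_1,\dots,w_d\in\mathbb R^k$. For $k=1$, its proximal mapping can be computed by sorting and simulating sticky particles. For $k\ge2$ there is no order to exploit, and the proximal mapping is the convex (sum-of-norms) clustering problem. Existing high-accuracy methods keep a variable for each of the $\binom d2$ pairs. We show that, for every fixed $k$, the mapping can be computed deterministically to accuracy $\varepsilon$ with $d^{3/2}\,\mathrm{polylog}(d/\varepsilon)$ work and $\sqrt d\,\mathrm{polylog}(d/\varepsilon)$ depth. The work is therefore sublinear in the number of terms of the penalty. The main ingredient is a geometric fact that holds for every configuration of particles: the set can be split into two balanced parts that are almost decoupled, apart from polylogarithmically many modes. We also show that, under the strong exponential time hypothesis, subquadratic time is impossible when $k$ grows faster than $\log d$.

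## 1 INTRODUCTION

Neural networks usually share whole vectors of parameters, such as filters or embeddings. Shakerinava et al. (2024) proposed to learn sharing patterns by penalizing all pairwise differences of weights. For scalar weights, they computed the proximal step in depth $O(\log^3 d)$. They then asked for fast parallel algorithms for a more general penalty, in which pairs carry coefficients $\mathbf C_{ij}$ and weights are vectors. We study the vector-valued case with $\mathbf C=\mathbf 1$:

$$\mathcal R(w)=\frac1{d-1}\sum_{i<j}\|w_i-w_j\|,\qquad \operatorname{prox}_{\alpha\mathcal R}(w)=\operatorname*{argmin}_{u\in\mathbb R^{d\times k}}\Big(\alpha\mathcal R(u)+\tfrac12\|u-w\|^2\Big).$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm. The sharing pattern is read off from the rows of the output that coincide. Distinct rows can be very close, so we want a running time that is polylogarithmic in $1/\varepsilon$.

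A standard interior point method takes about $d$ iterations. Each one solves a dense linear system and sums $d^2$ forces. We reduce all three costs. Throughout, $k$ is fixed and $\tilde O$ hides powers of $\log(d/\varepsilon)$ whose exponent may depend on $k$.

> **Theorem 1.1 (Main result).** Fix $k\ge1$. There is a deterministic algorithm that, given $w\in\mathbb R^{d\times k}$, $\alpha>0$ and $\varepsilon\in(0,\frac12]$, returns $u$ with
> $$\|u-\operatorname{prox}_{\alpha\mathcal R}(w)\|\le\varepsilon\|w\|$$
> using $\tilde O(d^{3/2})$ work and $\tilde O(\sqrt d)$ depth.

The input need not be well separated, random or in general position. Costs count operations on real numbers (Appendix A).

### 1.1 Contributions

- We construct a convex smoothing of $\mathcal R$ with only $O(\log d)$ extra variables per particle. Its path of minimizers can be followed in $\tilde O(\sqrt d)$ steps, and its gradient can be evaluated with $\tilde O(d)$ work.
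- We prove that the stiffness matrix of the resulting particle system nearly decouples across a balanced cut, up to $\tilde O(1)$ modes. This gives an approximate inverse in $\tilde O(d)$ work and $\tilde O(1)$ depth.
- We show that some restriction on $k$ is necessary for subquadratic time, assuming the strong exponential time hypothesis (SETH).

### 1.2 Related Works

**Convex clustering.** The mapping $\operatorname{prox}_{\alpha\mathcal R}$ was proposed as a clustering method by Pelckmans et al. (2005), Hocking et al. (2011) and Lindsten et al. (2011). For $k=1$ it reduces to isotonic regression (Lin et al., 2019). For $k\ge2$, practical solvers use splitting (Chi and Lange, 2015) or semismooth Newton steps (Sun et al., 2021). Jiang and Vavasis (2020) certify clusters from a sufficiently accurate primal-dual solution. Sums of norms can be sparsified (Jambulapati et al., 2023; Ovsiankin, 2026), at a cost polynomial in $1/\varepsilon$. We know of no earlier $o(d^2)$ bound with polylogarithmic dependence on $1/\varepsilon$, even for $k=2$.

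**Interior point methods.** Standard methods need $\tilde O(d)$ linear solves here (Nesterov and Nemirovskii, 1994; Xue and Ye, 1997). Inverse maintenance can make such solves cheaper, as it does for dense multi-commodity flow (van den Brand and Zhang, 2023), but storing one variable per pair already costs $d^2$. The idea of adaptive barrier weights whose total is close to the number of variables is due to Lee and Sidford (2014). Their weights are stored explicitly. Ours are implicit and come from a smoothed form of the threshold formula for the sum of the largest entries of a vector (Ogryczak and Tamir, 2003). For a single free point, the geometric median, nearly linear time was achieved by Cohen et al. (2016).

**Structured linear systems.** For general graphs, linear systems from trusses and isotropic total variation are as hard as arbitrary linear systems (Kyng and Zhang, 2017). Faster solvers are known for well-shaped meshes (Daitch and Spielman, 2007; Kyng et al., 2018). Alman et al. (2020) give algorithms and SETH lower bounds for geometric graphs with scalar weights. Our weights are anisotropic matrices on an arbitrary point set.

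**Borrowed tools.** Our solver combines ideas from hierarchical matrices (Hackbusch, 1999) with coarse spaces defined by constraints (Dohrmann, 2003). The separator argument follows Har-Peled (2011) and Sidiropoulos and Sridhar (2017). Lemma 4.1 is in the spirit of the relation between length and flatness found by Jones (1990). Forces are summed using exponential sums (Beylkin and Monzón, 2005) and the fast Gauss transform (Greengard and Strain, 1991).

### 1.3 Outline

Section 2 defines the smooth particle system, Section 3 describes its stiffness, and Section 4 inverts the stiffness matrix. Section 5 assembles the algorithm and Section 6 gives the lower bound. Sections 7 and 8 discuss limitations and conclude. Conventions are in Appendix A and all proofs are in Appendix B.

## 2 A SMOOTH PARTICLE SYSTEM

Let $\lambda=\alpha/(d-1)$. The proximal mapping moves each row by at most $\lambda d$, so if $\lambda d^{3/2}\le\varepsilon\|w\|$ we return $w$. If $\lambda\ge\|w\|$, the subgradients $(w_i-w_j)/(\lambda d)$ certify that every output row is the mean. In the remaining case, put $a=w/\lambda$. Then $1\le\|a\|\le d^{3/2}/\varepsilon$, and it suffices to approximate

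$$u^\star=\operatorname*{argmin}_u\ \tfrac12\|u-a\|^2+\sum_{i<j}\|u_i-u_j\|\tag{1}$$

to error $\varepsilon$. For a sufficiently large constant $C_0=C_0(k)$, set

$$L=\lceil C_0\log(d/\varepsilon)\rceil,\qquad p=L^2,\qquad H=\lceil\log_2 4d\rceil,\qquad \mu_{\rm end}=\varepsilon^2/(100d^2).$$

We prevent particles from sticking by letting them repel each other. For each $h\in\{0,\dots,H\}$, particle $i$ has one unit of pressure, which it spreads over roughly its $2^h$ nearest neighbours. A variable $\beta_{ih}$ is the logarithm of the range of this pressure. Define

$$\sigma_{ih}(t)=\frac{2^{-h}}{1+(te^{-\beta_{ih}})^p},\qquad f_i(t)=\sum_h\sigma_{ih}(t),\qquad P_i(t)=\sum_h\frac{2^{-h}}p\log\!\Big(1+(e^{\beta_{ih}}/t)^p\Big).$$

A *state* is a pair $y=(x,\beta)$ with positions $x\in\mathbb R^{d\times k}$. Write $z_{ij}=x_i-x_j$ and $r_{ij}=\|z_{ij}\|$. For $\mu\in[\mu_{\rm end}/2,\,e^{2L}]$, the energy of a state is

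$$\Phi_\mu(y)=\frac\mu2\|x\|^2-\langle a,x\rangle+\frac12\sum_{i,j}\min_{t>0}\Big(\frac{r_{ij}^2}{2t}+\frac t2+P_i(t)+P_j(t)\Big)+\sum_{i,h}\Big(\frac{\beta_{ih}^2}{16L}-\beta_{ih}\Big).\tag{2}$$

Sums over $i,j$ run over ordered pairs and include $i=j$. The expression being minimized is jointly convex in $(x,\beta,t)$, so $\Phi_\mu$ is strongly convex. We write $\operatorname{gap}(y)=\Phi_\mu(y)-\min\Phi_\mu$.

The minimizing $t$ is the *soft distance* $t_{ij}$. It is the unique positive solution of

$$t_{ij}=r_{ij}^2/t_{ij}+W_{ij},\qquad W_{ij}:=2f_i(t_{ij})+2f_j(t_{ij}).\tag{3}$$

We call $\rho_i=t_{ii}$ the *radius* of particle $i$, and $s_{ih}=\sum_j\sigma_{ih}(t_{ij})$ its *loads*. By the implicit function theorem $\Phi_\mu$ is smooth, with

$$\nabla_{x_i}\Phi_\mu=\mu x_i-a_i+\sum_j\frac{z_{ij}}{t_{ij}},\qquad \partial_{\beta_{ih}}\Phi_\mu=s_{ih}+\frac{\beta_{ih}}{8L}-1.\tag{4}$$

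The algorithm never stores the $d^2$ soft distances.

> **Lemma 2.1 (Soft distances).** For all indices, not necessarily distinct:
> 1. $t_{il}\le t_{ij}+t_{jl}$.
> 2. $\max(r_{ij},\rho_i/2,\rho_j/2)\le t_{ij}\le r_{ij}+\max(\rho_i,\rho_j)$, and $\rho_i\le8$.
> 3. At the state $y+(v,b)$, the soft distance satisfies $t'_{ij}\le e^{\|b\|_\infty}t_{ij}+\|v_i-v_j\|$.

Call a state *admissible* if $\|\nabla_\beta\Phi_\mu\|_\infty\le\frac14$ and all $t_{ij}\le e^L$.

> **Lemma 2.2 (Near the minimum).**
> 1. Every state satisfies $s_{ih}\le2+|\partial_{\beta_{ih}}\Phi_\mu|$.
> 2. If $\operatorname{gap}(y)\le1/(240p)$, then $y$ is admissible and all $t_{ij}\le e^{L-1}$.
> 3. If in addition $\mu\le\mu_{\rm end}$, then $\|\mu x-u^\star\|\le\varepsilon$.

In particular, an admissible state has little pressure in total:

$$\sum_jf_i(t_{ij})\le3(H+1)\ \text{ for every } i,\qquad\text{so}\qquad\sum_{i,j}W_{ij}=\tilde O(d).\tag{5}$$

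Even so, the pressure reaches every scale around every particle.

> **Lemma 2.3 (Coverage).** Let $y$ be admissible and $0<\tau\le e^{2L}$. If $m=|\{j:t_{ij}\le(1+1/L)\tau\}|$ is positive, then $f_i(\tau)\ge1/(16m)$. In particular, $\rho_i\ge1/(4d)$.

## 3 STIFFNESS OF THE SYSTEM

Write $\|z\wedge v\|^2=\|z\|^2\|v\|^2-\langle z,v\rangle^2$. We measure a displacement $(v,b)$ of a state $y$ by

$$\|(v,b)\|_y^2=\mathcal E(v)+\|b\|^2,\qquad \mathcal E(v)=\mu\|v\|^2+\frac12\sum_{i,j}\Big(\frac{\|z_{ij}\wedge(v_i-v_j)\|^2}{t_{ij}^3}+\frac{W_{ij}\|v_i-v_j\|^2}{t_{ij}^2}\Big).$$

The dual norm is $\|\cdot\|_y^*$. A pair strongly resists turning, but only its pressure resists stretching. This anisotropy is why $\mathcal E$ is not comparable to a scalar graph Laplacian.

At an admissible state, we replace $\mathcal E$ by a dyadic model. Use half-open dyadic cubes whose side $\Delta$ is a power of two in $(\frac1{16d},\,4e^L)$. There are $\ell=O(L)$ such *levels*. For a cube $Q$, let $3Q$ be the closed concentric cube of side $3\Delta$, and let

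$$S_Q=\{i:\ x_i\in3Q,\ \rho_i\le2\Delta\}.$$

Cubes with empty $S_Q$ are omitted from the model. Each particle lies in at most $4^k$ sets $S_Q$ per level, and $Q\subset Q'$ implies $S_Q\subset S_{Q'}$. For $i,j\in S_Q$, define the $k\times k$ matrices

$$A_{Q,ij}=\frac{r_{ij}^2I-z_{ij}z_{ij}^\top}{\Delta^3}+\gamma_QI,\qquad\gamma_Q=\min\Big(\frac1{|S_Q|\Delta^2},\frac1\Delta\Big),\qquad D_{Q,i}=\sum_{j\in S_Q}A_{Q,ij}.$$

With the notation $A[v]=v^\top Av$, the model is $M=\mu I+\sum_QM_Q$, where

$$M_Q[v]=\frac12\sum_{i,j\in S_Q}A_{Q,ij}[v_i-v_j]=\sum_{i\in S_Q}D_{Q,i}[v_i]-\sum_{i,j\in S_Q}v_i^\top A_{Q,ij}v_j.\tag{6}$$

We write $X\lesssim Y$ for $X\le\tilde O(1)\,Y$.

> **Lemma 3.1 (Dyadic model).** At an admissible state, $\mathcal E(v)\lesssim M[v]\lesssim\mathcal E(v)$ for all $v$. Moreover, $\|v_i-v_j\|^2/t_{ij}^2\lesssim\mathcal E(v)$ for all $i,j$.

Thus a displacement of small total energy changes every soft distance by a small fraction. This makes the energy locally quadratic.

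> **Proposition 3.2 (Local quadratic behaviour).** There is $K=\tilde O(1)$ such that, if $y$ is admissible and $\|\delta\|_y\le1/K$, then
> $$K^{-1}\|\delta\|_y^2\le\Phi_\mu(y+\delta)-\Phi_\mu(y)-\langle\nabla\Phi_\mu(y),\delta\rangle\le K\|\delta\|_y^2.$$

This proposition takes the place of self-concordance. It does not require the Hessians at $y$ and $y+\delta$ to be comparable.

## 4 INVERTING THE STIFFNESS MATRIX

### 4.1 Pinned and Free Cubes

Let $\kappa_Q=(9k+1)|S_Q|/\Delta$, so that $D_{Q,i}\preceq\kappa_QI$. Fix $0<\eta\le1/(2\ell)$. We call $Q$ *pinned* if

$$\kappa_QI\preceq\eta\sum_{Q'\supsetneq Q}D_{Q',i}\qquad\text{for every }i\in S_Q,\tag{7}$$

and *free* otherwise. In a pinned cube, larger scales hold each particle in every direction far more firmly than the cube itself does.

> **Example.** If the particles evenly fill a square, distant particles pull from all directions and small cubes are pinned. If the particles lie on a segment, they can slide along it and cubes may remain free. However, a segment of length $R$ meets only $O(R/\Delta)$ cubes of side $\Delta\le R$.

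The next lemma says that no configuration is much worse than a segment.

> **Lemma 4.1 (Free cubes are one-dimensional).** A ball of radius $R\ge\Delta$ meets $O\big(\frac{R\log d}{\eta\Delta}\big)$ free cubes of side $\Delta$.

### 4.2 Decoupling

A partition $U=U_1\sqcup U_2$ of a set of particles *splits* $Q$ if $S_Q$ meets both parts. Let $c_k=1/(2\cdot4^k)$.

> **Lemma 4.2 (Separator).** Every $U$ with $|U|\ge1/c_k$ has a partition with $c_k|U|\le|U_1|\le|U|/2$ that splits $O(\ell\log d/\eta)$ free cubes. Given the free cubes, it can be found with $\tilde O(|U|)$ work and $\tilde O(1)$ depth.

For $v$ supported on $U$, let $v^1,v^2$ be its restrictions to $U_1,U_2$, extended by zero. Let $\mathcal N$ be the subspace of those $v$ for which

$$\sum_{j\in S_Q\cap U_s}q(x_j)\,v_j=0\tag{8}$$

for $s=1,2$, every split free cube $Q$, and every monomial $q$ of degree at most two. There are $O(1)$ constraints per split free cube.

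> **Theorem 4.3 (Decoupling).** Every $v\in\mathcal N$ satisfies
> $$M[v^1]+M[v^2]\le(1+4^{k+1}\ell\eta)\,M[v].$$

We take $\eta$ small enough that the loss stays bounded over $O(\log d)$ levels of recursion. At each level, the few modes outside $\mathcal N$ are corrected explicitly.

> **Theorem 4.4 (Approximate inverse).** At an admissible state, one can construct an implicit matrix $B$ with $\frac12M^{-1}\preceq B\preceq O(\log d)\,M^{-1}$. Constructing $B$ and applying it to a vector each take $\tilde O(d)$ work and $\tilde O(1)$ depth.

## 5 ALGORITHM FOR $\operatorname{prox}_{\mathcal R}$

### 5.1 Computing the Forces

The gradient (4) involves the roots of $d^2$ nonlinear equations. Cauchy's formula lets us sum over the roots without finding them.

> **Proposition 5.1 (Forces).** At an admissible state, $\nabla\Phi_\mu$ can be computed to Euclidean error $e^{-2L}$ with $\tilde O(d)$ work and $\tilde O(1)$ depth.

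### 5.2 Relaxing and Expanding

Scale the matrix of Theorem 4.4 and extend it by the identity on $\beta$. By Lemma 3.1, after enlarging $K$, this gives a matrix $B_y$ with

$$K^{-1}(\|g\|_y^*)^2\le B_y[g]\le(\|g\|_y^*)^2\quad\text{for all }g.\tag{9}$$

We also take $K\ge240p$. The algorithm alternates two moves. It relaxes the system towards equilibrium, and then it expands all positions while lowering $\mu$.

> **Lemma 5.2 (Relaxation).** Let $\nu=\|\nabla\Phi_\mu(y)\|_y^*$.
> 1. If $y$ is admissible and $\nu\le K^{-2}$, then $\operatorname{gap}(y)\le K\nu^2/4$.
> 2. If $\operatorname{gap}(y)\le K^{-5}/4$, then $\nu^2\le4K\operatorname{gap}(y)$. Moreover, if $\hat g$ is the output of Proposition 5.1, then
> $$\operatorname{gap}\big(y-B_y\hat g/(2K)\big)\le(1-K^{-3})\operatorname{gap}(y)+e^{-2L}.$$

> **Lemma 5.3 (Expansion).** Let $y$ be admissible, $0<\xi\le1/p$, $y'=((1+\xi)x,\beta)$ and $\mu'=\mu/(1+\xi)$. Then
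> $$\|\nabla\Phi_{\mu'}(y')\|_{y'}^*=O\big(\|\nabla\Phi_\mu(y)\|_y^*+p\,\xi\sqrt{dH}\big).$$

**Algorithm 1** (Relax and expand). Here $\xi=c/(K^3p\sqrt{dH})$ for a small absolute constant $c>0$.

1. Set $\mu=e^{2L}$ and $x=0$. Find $\beta$ with $\|\nabla_\beta\Phi_\mu\|\le e^{-L}$.
2. Repeat $\lceil2K^3L\rceil$ times: compute $B_y$ and $\hat g$, and set $y\leftarrow y-B_y\hat g/(2K)$.
3. If $\mu\le\mu_{\rm end}$, return $\mu x$.
4. Set $x\leftarrow(1+\xi)x$ and $\mu\leftarrow\mu/(1+\xi)$, and go to step 2.

Algorithm 1 attains the bounds of Theorem 1.1. Table 1 compares it with earlier methods.

**Table 1.** Exact or high-accuracy algorithms. Here $\omega$ is the matrix multiplication exponent.

| Method | Dimension | Work | Sequential cost |
|---|---|---|---|
| Search collisions (Shakerinava et al., 2024) | $k=1$ | $O(d\log^2d)$ | depth $O(\log^3d)$ |
| Standard interior point method | fixed $k$ | $\tilde O(d^{\omega+1})$ | $\tilde O(d)$ dense solves |
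| Relax and expand | fixed $k$ | $\tilde O(d^{3/2})$ | depth $\tilde O(\sqrt d)$ |

## 6 HIGH DIMENSION

The orthogonal vectors problem asks whether two sets of $d/2$ vectors in $\{0,1\}^m$ contain an orthogonal pair, one from each set. Under SETH, for every $\delta>0$ there is a $c$ such that it cannot be solved in time $O(d^{2-\delta})$ for $m=c\log d$ (Williams, 2005).

> **Proposition 6.1 (Quadratic barrier).** Orthogonal vectors reduces, in time $d\cdot\mathrm{poly}(m,\log d)$, to one evaluation of $\operatorname{prox}_{\alpha\mathcal R}$ with $k=3m+1$. The bit lengths and $\log(1/\varepsilon)$ are $\mathrm{poly}(m,\log d)$. Hence, under SETH, no algorithm runs in time $d^{2-\delta}\,2^{o(k)}\,\mathrm{polylog}(1/\varepsilon)$ for a fixed $\delta>0$.

## 7 FUTURE WORK

Theorem 1.1 answers only part of the question of Shakerinava et al. (2024). It does not cover general $\mathbf C$, and its depth is not polylogarithmic. Each iteration already has nearly linear work and polylogarithmic depth, so the remaining difference from $k=1$ lies in the number of iterations. Can Theorem 4.3 be used to advance different regions at different speeds?

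The logarithmic factors are large, and we have not implemented the method or analyzed its rounding errors. The preconditioner of Section 4 may be the part most easily adapted to existing Newton-type solvers.

## 8 CONCLUSION

In every fixed dimension, vector-valued weight sharing can be computed to high accuracy with fewer operations than the penalty has terms. The all-pairs interaction makes this possible. Wherever the particles spread out more than a curve does, their mutual attraction pins them in place, and the part that remains free has small separators.

## References

- J. Alman, T. Chu, A. Schild, Z. Song (2020). Algorithms and hardness for linear algebra on geometric graphs. arXiv:2011.02466.
- G. Beylkin, L. Monzón (2005). On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.*
- J. van den Brand, D. Zhang (2023). Faster high accuracy multi-commodity flow from single-commodity techniques. arXiv:2304.12992.
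- E. Chi, K. Lange (2015). Splitting methods for convex clustering. *J. Comput. Graph. Stat.*
- M. Cohen, Y. T. Lee, G. Miller, J. Pachocki, A. Sidford (2016). Geometric median in nearly linear time. *STOC*.
- S. Daitch, D. Spielman (2007). Support-graph preconditioners for 2-dimensional trusses. arXiv:cs/0703119.
- C. Dohrmann (2003). A preconditioner for substructuring based on constrained energy minimization. *SIAM J. Sci. Comput.*
- L. Greengard, J. Strain (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*
- W. Hackbusch (1999). A sparse matrix arithmetic based on H-matrices, Part I. *Computing*.
- S. Har-Peled (2011). A simple proof of the existence of a planar separator. arXiv preprint.
- T. Hocking, A. Joulin, F. Bach, J.-P. Vert (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.
- A. Jambulapati, J. Lee, Y. Liu, A. Sidford (2023). Sparsifying sums of norms. *FOCS*.
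- T. Jiang, S. Vavasis (2020). Certifying clusters from sum-of-norms clustering. arXiv:2006.11355.
- P. Jones (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.*
- R. Kyng, R. Peng, R. Schwieterman, P. Zhang (2018). Incomplete nested dissection. arXiv:1805.09442.
- R. Kyng, P. Zhang (2017). Hardness results for structured linear systems. arXiv:1705.02944.
- Y. T. Lee, A. Sidford (2014). Path finding methods for linear programming. *FOCS*.
- M. Lin, Y.-J. Liu, D. Sun, K.-C. Toh (2019). Efficient sparse semismooth Newton methods for the clustered lasso problem. *SIAM J. Optim.*
- F. Lindsten, H. Ohlsson, L. Ljung (2011). Clustering using sum-of-norms regularization. *IEEE SSP Workshop*.
- Y. Nesterov, A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- W. Ogryczak, A. Tamir (2003). Minimizing the sum of the k largest functions in linear time. *Inf. Process. Lett.*
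- M. Ovsiankin (2026). Computation and applications of Euclidean and normed representations of massive data. arXiv:2609.06329.
- K. Pelckmans, J. De Brabanter, J. Suykens, B. De Moor (2005). Convex clustering shrinkage. *PASCAL Workshop*.
- M. Shakerinava, M. Sohrabi, S. Ravanbakhsh, S. Lacoste-Julien (2024). Weight-sharing regularization. *AISTATS*. arXiv:2311.03096.
- A. Sidiropoulos, V. Sridhar (2017). Algorithmic interpretations of fractal dimension. *SoCG*.
- D. Sun, K.-C. Toh, Y. Yuan (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. *JMLR*.
- A. Toselli, O. Widlund (2005). *Domain Decomposition Methods: Algorithms and Theory*. Springer.
- L. N. Trefethen (2013). *Approximation Theory and Approximation Practice*. SIAM.
- R. Williams (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*
- G. Xue, Y. Ye (1997). An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM J. Optim.*

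## A BACKGROUND

**Model.** Arithmetic, comparisons and elementary functions on real numbers have unit cost. *Work* is the total number of operations and *depth* is the longest chain of dependent operations. Sorting and prefix sums have nearly linear work and polylogarithmic depth. All grid indices below have $O(L)$ bits and are found by bisection.

Constants in $O(\cdot)$ depend only on $k$. Since $C_0$ is large, $e^L$ exceeds each fixed power of $K$ and of $d/\varepsilon$ that we compare it with.

We use two standard facts.

> **Fact A.1 (Additive Schwarz identity; Toselli and Widlund, 2005, Chapter 2).** Let $B_0,M\succ0$, let $V$ have full column rank, and let $B=B_0+V(V^\top MV)^{-1}V^\top$. Then
> $$B^{-1}[v]=\min\{B_0^{-1}[v']+M[v'']:\ v=v'+v'',\ v''\in\operatorname{range}V\}.$$

> **Fact A.2 (Quadrature; Trefethen, 2013, Chapter 19).** Let $g$ be analytic and bounded by $G$ within distance $\theta$ of a segment of length $\Lambda\ge\theta$. A composite Gauss rule with $O(N\Lambda/\theta)$ nodes integrates $g$ over the segment with error $O(G\Lambda2^{-N})$. The rule does not depend on $g$, and the absolute values of its weights sum to $\Lambda$.

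## B PROOFS

### B.1 Proof of Lemma 2.1

Each $f_i$ is decreasing. Hence $t_{ij}\le T$ if and only if $r_{ij}^2/T+2f_i(T)+2f_j(T)\le T$. We also use the inequality $(r+r')^2/(t+t')\le r^2/t+r'^2/t'$.

**1.** For $T=t_{ij}+t_{jl}$, equation (3) gives
$$\frac{r_{il}^2}T+2f_i(T)+2f_l(T)\le\frac{r_{ij}^2}{t_{ij}}+2f_i(t_{ij})+\frac{r_{jl}^2}{t_{jl}}+2f_l(t_{jl})\le T.$$

**2.** Equation (3) gives $t_{ij}\ge r_{ij}$ and $\rho_i=4f_i(\rho_i)\le8$. Part 1 gives $\rho_i\le2t_{ij}$. For $T=r_{ij}+\max(\rho_i,\rho_j)$, the left side of the criterion is at most $r_{ij}+\rho_i/2+\rho_j/2\le T$.

**3.** Let $T$ be the claimed bound. The new pressures at $T$ are at most the old pressures at $t_{ij}$. Also $r_{ij}'^2/T\le r_{ij}^2/t_{ij}+\|v_i-v_j\|$. So the left side of the criterion is at most $t_{ij}+\|v_i-v_j\|\le T$. ∎

### B.2 Proof of Lemma 2.2

**1.** If $\beta_{ih}\ge-8L$, the claim follows from (4). Otherwise, note that $\sigma_{ih}(t_{ij})\le t_{ij}$ by (3), and $\sigma_{ih}(t_{ij})\le e^{\beta_{ih}}/t_{ij}$ by definition. Taking the geometric mean gives $s_{ih}\le de^{\beta_{ih}/2}\le1$.

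**2.** Suppose $g=\partial_{\beta_{ih}}\Phi_\mu$ has $|g|>\frac14$. Then $s_{ih}\le9|g|$. Change $\beta_{ih}$ by $b$, with $|b|\le1/p$, and keep all the $t_{ij}$ fixed. This can only overestimate (2). Since $0\le\partial_{\beta_{ih}}\sigma_{ih}\le p\sigma_{ih}$, the energy changes by at most
$$gb+\tfrac12(e\,p\,s_{ih}+1)b^2\le gb+15p|g|b^2.$$
The choice $b=-\operatorname{sign}(g)/(30p)$ lowers the energy by more than $1/(240p)$, a contradiction.

Let $x_\mu$ be the positions at the minimizer. By (4), $\|\mu x_\mu\|\le\|a\|+d^{3/2}$. Strong convexity gives $\mu\|x-x_\mu\|^2\le2\operatorname{gap}(y)\le1$. Thus $\|x\|\le\mathrm{poly}(d/\varepsilon)$, and Lemma 2.1 gives $t_{ij}\le e^{L-1}$.

**3.** Evaluate $z_{ij},t_{ij},W_{ij}$ at the minimizer. Since $\|z_{ij}/t_{ij}\|\le1$, the function
$$u\mapsto\tfrac12\|u-a\|^2+\sum_{i<j}\langle z_{ij}/t_{ij},\,u_i-u_j\rangle$$
lies below the objective of (1). By (4), it is minimized at $u=\mu x_\mu$. At that point the two functions differ by
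$$\mu\sum_{i<j}\Big(r_{ij}-\frac{r_{ij}^2}{t_{ij}}\Big)\le\mu\sum_{i<j}W_{ij}\le4\mu d(H+1)\le12\mu d^2,$$
where we used $s_{ih}\le2$. Strong convexity of (1) gives $\|\mu x_\mu-u^\star\|^2\le24\mu d^2\le\varepsilon^2/4$. Finally, $\|\mu x-\mu x_\mu\|^2\le\mu\le\varepsilon^2/4$. ∎

### B.3 Proof of Lemma 2.3

Choose $h\le H$ with $4m\le2^h<8m$, and suppose $e^{\beta_{ih}}<\tau$. Then
$$s_{ih}\le2^{-h}\big(m+d(1+1/L)^{-p}\big)\le2^{-h}(m+1)\le\tfrac12.$$
On the other hand, $\beta_{ih}<2L$, so admissibility gives $s_{ih}\ge\frac34-\beta_{ih}/(8L)>\frac12$. This contradiction shows that $e^{\beta_{ih}}\ge\tau$. Hence $f_i(\tau)\ge2^{-h-1}\ge1/(16m)$. Taking $\tau=\rho_i$ gives $\rho_i=4f_i(\rho_i)\ge1/(4d)$. ∎

### B.4 Proof of Lemma 3.1

All soft distances lie in $[1/(8d),e^L]$. *Assign* the pair $(i,j)$ to the cube $Q\ni x_i$ whose side satisfies $\Delta/2<t_{ij}\le\Delta$. By Lemma 2.1, both particles then lie in $S_Q$. Conversely, any $i,j\in S_Q$ satisfy $t_{ij}\le D:=(3\sqrt k+2)\Delta$.

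It follows that $\sum_{Q:\,i,j\in S_Q}\Delta^{-3}$ is within a constant factor of $t_{ij}^{-3}$. So the wedge terms of $M$ and $\mathcal E$ are comparable, and it remains to treat the other terms.

**The bound $M\lesssim\mathcal E$.** Put
$$E_i=\sum_lf_i(t_{il})\|v_i-v_l\|^2/t_{il}^2,\qquad\text{so that}\qquad\sum_iE_i\le\mathcal E(v).$$
Fix $Q$ and $i_0\in S_Q$, and let $X_q=\{l:t_{i_0l}\le qD\}$. We have $1\le|X_q|\le d$ for $q\ge1$. Hence some integer $q\in[1,\,1+3\log_2d]$ satisfies $|X_{q+3}|\le2|X_q|$.

Let $\tau=(q+1)D\le e^{2L}$ and $i\in S_Q$. By the triangle inequality and $q+1\le L$,
$$X_q\subset\{l:t_{il}\le\tau\}\subset\{l:t_{il}\le(1+1/L)\tau\}\subset X_{q+3}.$$
Lemma 2.3 therefore gives $f_i(t_{il})\ge1/(32|X_q|)$ for all $l\in X_q$. Let $c_Q$ be the mean of $v$ over $X_q$. By Jensen's inequality,
$$\|v_i-c_Q\|^2\le32\tau^2E_i\lesssim\Delta^2E_i\qquad(i\in S_Q).\tag{10}$$
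Consequently
$$\frac{\gamma_Q}2\sum_{i,j\in S_Q}\|v_i-v_j\|^2\le\Delta^{-2}\sum_{i\in S_Q}\|v_i-c_Q\|^2\lesssim\sum_{i\in S_Q}E_i.$$
Summing over $Q$ proves $M\lesssim\mathcal E$. Applying (10) to the cube assigned to $(i,j)$ proves the last claim of the lemma.

**The bound $\mathcal E\lesssim M$.** Consider the pairs assigned to $Q$. If $\gamma_Q=1/\Delta$, the comparison holds term by term, because $W_{ij}\le t_{ij}$. Otherwise it suffices to show that, for each $j\in S_Q$,
$$\sum_{i\in S_Q:\ t_{ij}>\Delta/2}W_{ij}\lesssim1.\tag{11}$$
Indeed, let $\bar v$ be the mean of $v$ on $S_Q$. Then (11) bounds the pressure terms of these pairs by $\tilde O(1)$ times
$$\Delta^{-2}\sum_{j\in S_Q}\|v_j-\bar v\|^2=\frac{\gamma_Q}2\sum_{i,j\in S_Q}\|v_i-v_j\|^2.$$

The terms $f_j(t_{ij})$ in (11) are bounded by (5). For the terms $f_i(t_{ij})$, cut $3Q$ into $O(1)$ pieces of diameter at most $\Delta/16$. Within one piece, let $Y$ be the particles of $S_Q$ with $\rho_i\le\Delta/4$, and let $Y'$ be the others.

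- If $i,i'\in Y$, then $t_{ii'}<\Delta/2$. So for $t_{ij}>\Delta/2$ we have $|Y|f_i(t_{ij})\le\sum_{i'\in Y}f_i(t_{ii'})\lesssim1$. Thus $Y$ contributes $\tilde O(1)$.
- If $i,i'\in Y'$, then $t_{ii'}\ge\Delta/8\ge2r_{ii'}$, so $W_{ii'}\ge3\Delta/32$ by (3). Summing over $Y'\times Y'$ and using (5) gives $|Y'|\Delta\lesssim1$. Since $f_i(t_{ij})\le t_{ij}\le D$, the set $Y'$ also contributes $\tilde O(1)$.

This proves (11). ∎

### B.5 Proof of Proposition 3.2

Write $\delta=(v,b)$. By Lemma 3.1, for $K$ large enough, $\|b\|_\infty$ and all ratios $\|v_i-v_j\|/t_{ij}$ are at most $1/(20p)$.

Fix a pair and abbreviate $z=z_{ij}$, $t=t_{ij}$, $W=W_{ij}$ and $u=v_i-v_j$. The derivative in $t$ of the bracket in (2) vanishes at $t_{ij}$. Hence the first-order remainder of the minimum equals the minimum, over $t'=(1+\tau)t$, of the first-order remainder of the bracket. By part 3 of Lemma 2.1, applied in both directions, the minimizing $\tau$ satisfies $|\tau|\le1/(4p)$. We restrict to this range.

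The remainder of $\|z\|^2/(2t)+t/2$ is exactly $\|u-\tau z\|^2/(2t')$.

Next consider the segment from $(t,\beta)$ to $(t',\beta+b)$. At a point with first coordinate $\tilde t$, the $h$-th term of $P_i$ has second derivative
$$\sigma_{ih}\tilde\tau^2+p\,\sigma_{ih}(1-2^h\sigma_{ih})(b_{ih}-\tilde\tau)^2,\qquad\tilde\tau=\tau t/\tilde t.$$
Along the segment, $\sigma_{ih}$ changes by a factor of at most $e$. Set $\psi(\tau)=\|u-\tau z\|^2/t+W\tau^2$. The remainder of the bracket is then at least $\Omega(\psi(\tau))$ and at most
$$O(p)\Big(\psi(\tau)+\sum_h\big(\sigma_{ih}(t)b_{ih}^2+\sigma_{jh}(t)b_{jh}^2\big)\Big).$$

By (3), $\psi$ is minimized at $\tau=\langle z,u\rangle/t^2$, which lies in the permitted range. The minimum is
$$\frac{\|u\|^2}t-\frac{\langle z,u\rangle^2}{t^3}=\frac{\|z\wedge u\|^2}{t^3}+\frac{W\|u\|^2}{t^2}.$$
Sum over pairs and use $s_{ih}\le3$. The other terms of (2) have remainder $\mu\|v\|^2/2+\|b\|^2/(16L)$, and adding this gives both inequalities. ∎

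### B.6 Proof of Lemma 4.1

Let $D=3\sqrt k\,\Delta$ be the diameter of $3Q$. Group the free cubes by the dyadic size of $|S_Q|$ and by their grid coordinates modulo a large constant. There are $O(\log d)$ groups. It therefore suffices to bound a family in which $m\le|S_Q|<2m$ and the sets $3Q$ are at mutual distance at least $8D$.

Each cube $Q$ in the family violates (7). So it has a *witness* $c=x_i$ with $i\in S_Q$, and a unit vector $e_c$, such that
$$\sum_{Q'\supsetneq Q}D_{Q',i}[e_c]=O\Big(\frac m{\eta\Delta}\Big).\tag{12}$$
For another witness $c'$, let $\chi_{cc'}=\|(c-c')\wedge e_c\|$. This is the distance from $c'$ to the line through $c$ with direction $e_c$.

**Step 1.** We claim that
$$\sum_{c'\ne c}\frac{\chi_{cc'}^2+\Delta^2}{\|c-c'\|^3}=O\Big(\frac1{\eta\Delta}\Big).\tag{13}$$

Suppose first that $\chi_{cc'}\ge2D$. The cube of $c'$ has at least $m$ particles $j$, and each satisfies $\|z_{ij}\wedge e_c\|\ge\chi_{cc'}/2$. Each such $j$ belongs to $S_{Q'}$, where $Q'\supsetneq Q$ is the ancestor whose side is the least power of two that is at least $2r_{ij}$. This level exists because $r_{ij}\le e^L$, and its side is $O(\|c-c'\|)$. These particles therefore contribute $\Omega(m\chi_{cc'}^2/\|c-c'\|^3)$ to (12). Different $c'$ use disjoint sets of particles, so (12) bounds this part of (13).

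The witnesses with $\chi_{cc'}<2D$ lie in a tube of radius $2D$, as does $c$. They are $8D$-separated, so their coordinates along $e_c$ are $4D$-separated. Their contribution is $O(D^2\sum_{n\ge1}(nD)^{-3})=O(1/\Delta)$. This proves (13).

**Step 2.** Let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $z=c-c'$. Decompose $e_c$ along $z$ and orthogonally to $z$. The corresponding components of $g$ are independent, so
$$\mathbb E\Big[\langle g,e_c\rangle^2\,\mathbf 1_{|\langle g,z\rangle|\le\Delta}\Big]\le\frac{\Delta^2+\chi_{cc'}^2}{\|z\|^2}\cdot\frac\Delta{\|z\|}.$$
Let $n_g(c)$ count the witnesses $c'$, including $c$, with $|\langle g,c-c'\rangle|\le\Delta$. By (13), $\mathbb E[\langle g,e_c\rangle^2n_g(c)]\le C/\eta$ for a constant $C$.

**Step 3.** Let $o$ be the centre of the ball. Call $c$ *good* for $g$ if
$$|\langle g,e_c\rangle|\ge\tfrac18,\qquad\langle g,e_c\rangle^2n_g(c)\le8C/\eta,\qquad|\langle g,c-o\rangle|\le3\|c-o\|.$$
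Each condition fails with probability at most $1/8$. So for some $g$, at least half of the witnesses are good. Their projections $\langle g,c\rangle$ lie in an interval of length $O(R)$. A good witness has $n_g(c)\le512C/\eta$, so each subinterval of length $\Delta$ contains at most that many good witnesses. The family therefore has $O(R/(\eta\Delta))$ members. ∎

### B.7 Proof of Lemma 4.2

Let $Q_0$ be a dyadic cube of the lowest level that contains the positions of at least $c_k|U|$ particles of $U$. It exists because $2^k$ cubes of the top level cover all positions. Let $R$ be its side. Order $U$ by $\ell_\infty$-distance from the centre of $Q_0$. We show that some prefix of this order can serve as $U_1$.

If $Q_0$ is at the bottom level, take the first $\lceil c_k|U|\rceil$ particles. They lie in the closure of $Q_0$, so only $O(1)$ cubes per level are split.

Otherwise, choose $s$ uniformly in $(R/2,R)$ and take the particles at distance at most $s$. This set contains those in $Q_0$. It is covered by $4^k$ dyadic cubes of side $R/2$, so by minimality it has at most $|U|/2$ elements. A split cube $Q$ has $3Q$ within distance $O(R)$ of $Q_0$. At each level with $\Delta>R$, there are $O(1)$ such cubes. At each level with $\Delta\le R$, Lemma 4.1 gives $O(R\log d/(\eta\Delta))$ such free cubes, and each is split with probability $O(\Delta/R)$. The expected total is $O(\ell\log d/\eta)$.

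To find the prefix, note that only $O(\ell|U|)$ sets $S_Q$ meet $U$, and each is split by an interval of prefix lengths. Sorting and prefix sums give the best length in $[c_k|U|,\,|U|/2]$. ∎

### B.8 Proof of Theorem 4.3

If $Q$ is not split, then $M_Q[v]=M_Q[v^1]+M_Q[v^2]$.

Suppose $Q$ is split and free. The entries of $A_{Q,ij}$ are polynomials of degree at most two in $x_j$. By (8), the last sum in (6) vanishes for $v$, $v^1$ and $v^2$. Hence
$$M_Q[v]=M_Q[v^1]+M_Q[v^2]=\sum_{i\in S_Q}D_{Q,i}[v_i].$$
Let $F_i$ be the sum of $D_{Q,i}$ over the split free cubes with $i\in S_Q$. The last identity gives $\sum_iF_i[v_i]\le M[v]$.

Now suppose $Q$ is split and pinned. For $i\in S_Q$, put $\Gamma=\sum_{Q'\supsetneq Q}D_{Q',i}$. All ancestors $Q'$ are split. Each pinned ancestor satisfies $D_{Q',i}\preceq\eta\Gamma$ by (7). Therefore $\Gamma\preceq F_i+\ell\eta\Gamma$, which gives $\Gamma\preceq2F_i$ and then $D_{Q,i}\preceq2\eta F_i$. It follows that
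$$M_Q[v^1]+M_Q[v^2]\le2\sum_{i\in S_Q}D_{Q,i}[v_i]\le4\eta\sum_{i\in S_Q}F_i[v_i].$$
Each particle lies in at most $4^k\ell$ sets $S_Q$. So the split pinned cubes contribute at most $4^{k+1}\ell\eta\,M[v]$ in total. ∎

### B.9 Proof of Theorem 4.4

**Setup.** The condition $\rho_i\le2\Delta$ is equivalent to $4f_i(2\Delta)\le2\Delta$, so the sets $S_Q$ can be formed by sorting. Moments of degree at most two give all the $D_{Q,i}$, and hence the free cubes. Let $M_U$ be the principal submatrix of $M$ on $U$. By (6), the same moments over $S_Q\cap U$ apply $M_U$ to a vector with $\tilde O(|U|)$ work.

Apply Lemma 4.2 recursively until fewer than $1/c_k$ particles remain. The resulting tree has height at most some $T=O(\log d)$ that does not depend on $\eta$. Set $\delta=1/(4T)$ and $\eta=\delta/(4^{k+1}\ell)$.

At a leaf, let $B_U=M_U^{-1}$. At an inner node, let
$$B_0=B_{U_1}\oplus B_{U_2},\qquad B_U=B_0+V(V^\top M_UV)^{-1}V^\top,$$
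where $V$ is constructed below.

**Upper bound.** Unrolling the recursion writes $B_UM_U$ as a sum of $M_U$-orthogonal projections, one for each node of the subtree of $U$. Nodes of equal depth have disjoint supports. Each term of $M$ involves at most two particles, so vectors with disjoint supports satisfy $M[\sum_sv^s]\le2\sum_sM[v^s]$. The projections of one depth therefore sum to an operator of norm at most $2$. With $\Theta=2(T+1)$, we get $B_0\preceq B_U\preceq\Theta M_U^{-1}$.

**Construction of $V$.** Assume inductively that $B_{U_s}\succeq bM_{U_s}^{-1}$ for $s=1,2$, where $\frac12\le b\le1$. Theorem 4.3 gives
$$B_0^{-1}[v]\le\frac{1+\delta}bM_U[v]\qquad(v\in\mathcal N).\tag{14}$$
Let the columns of $F$ be a maximal independent set of the $\tilde O(1)$ constraints (8), so that $\mathcal N=\ker F^\top$. Define
$$B_{\mathcal N}=B_0-B_0F(F^\top B_0F)^{-1}F^\top B_0,\qquad G=I-B_{\mathcal N}M_U/\Theta,\qquad V=G^nF.$$

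The operator $B_{\mathcal N}$ is the inverse of the form $B_0^{-1}$ restricted to $\mathcal N$. By (14) and the upper bound, the eigenvalues of $B_{\mathcal N}M_U$ on $\mathcal N$ lie in $[\frac14,\Theta]$. So $G$ maps $\mathcal N$ to itself and contracts it by $1-1/(4\Theta)$ in the $M_U$-norm. Since $B_{\mathcal N}F=0$, it is the identity on the $M_U$-orthogonal complement of $\mathcal N$.

Decompose $v\in\operatorname{range}F$ as $v_{\mathcal N}+v_\perp$ along these two spaces. The vector $v$ is orthogonal to $\mathcal N$ in the Euclidean sense, so
$$M_U[v_\perp]\ge\lambda_{\min}(M)\|v\|^2,\qquad M_U[v_{\mathcal N}]\le\lambda_{\max}(M)\|v\|^2.$$
The condition number of $M$ is $e^{O(L)}$, and $G^nv=G^nv_{\mathcal N}+v_\perp$. Hence, for some $n=O(\Theta L)$, the range of $V$ is a complement of $\mathcal N$, and the $M_U$-cosine of the angle between the two spaces is at most $\delta$.

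**Lower bound.** Write any $v$ as $v'+v''$ with $v'\in\mathcal N$ and $v''\in\operatorname{range}V$. Then $M_U[v']+M_U[v'']\le M_U[v]/(1-\delta)$. Fact A.1 and (14) give
$$B_U\succeq b\,\frac{1-\delta}{1+\delta}\,M_U^{-1}\succeq b(1-2\delta)M_U^{-1}.$$
Since $(1-2\delta)^T\ge\frac12$, the induction closes. We let $B$ be the matrix at the root.

**Cost.** Each $V$ has $\tilde O(1)$ columns, so $B_U$ can be applied with $\tilde O(|U|)$ work and $\tilde O(1)$ depth. Building $V$ takes $\tilde O(1)$ applications of $B_0$ and $M_U$. Nodes of equal depth are processed in parallel. ∎

### B.10 Proof of Proposition 5.1

We must approximate $\sum_jz_{ij}\,g(t_{ij})$ for $g(\tau)=1/\tau$, and $\sum_jg(t_{ij})$ for $g=\sigma_{ih}$. Below, "negligible" means at most $e^{-CL}$, where the constant $C$ is chosen large in terms of all earlier constants. Every error is later multiplied by at most $e^{O(L)}$, so this suffices.

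First multiply $g$ by $\tau^2/(\tau+\varepsilon')^2$, where $\varepsilon'=e^{-CL}$. This changes $g(t_{ij})$ negligibly, because $t_{ij}\ge1/(8d)$.

**Step 1: removing the roots.** Put
$$J_{ij}(\zeta)=r_{ij}^2e^{-2\zeta}+2e^{-\zeta}f_i(e^\zeta)+2e^{-\zeta}f_j(e^\zeta).$$
By (3), $J_{ij}(\log t_{ij})=1$. On the real axis, $e^sJ_{ij}(s)$ is decreasing.

Let $\theta=1/(4p)$, and let $\zeta=s+\mathrm i\vartheta$ with $0<\vartheta\le2\theta$. Expand $f_i$ and $f_j$ into their terms. Every nonzero summand of $J_{ij}(\zeta)$ then has argument in $[-(p+1)\vartheta,-\vartheta]\subset[-\frac34,0)$. Its modulus is between $1$ and $1/\cos\frac14$ times its value at $s$. Therefore
$$\tfrac12J_{ij}(s)\le|J_{ij}(\zeta)|\le2J_{ij}(s),\qquad|J_{ij}'(\zeta)|=O(p)J_{ij}(s),\qquad|J_{ij}(\zeta)-1|\ge\sin\vartheta.$$
The conjugate statements hold below the axis. So $\log t_{ij}$ is the only zero of $J_{ij}-1$ in the strip $|\operatorname{Im}\zeta|\le2\theta$, and it is simple. The residue theorem gives
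$$g(t_{ij})=\frac1{2\pi\mathrm i}\oint g(e^\zeta)\frac{J_{ij}'(\zeta)}{J_{ij}(\zeta)-1}\,d\zeta$$
around the rectangle $|\operatorname{Re}\zeta|\le C'L$, $|\operatorname{Im}\zeta|\le\theta$.

For large $C'$, the vertical sides are negligible. On the left, the quotient is $O(p)$ and $|g|=O(e^s/\varepsilon'^2)$. On the right, $|g|=O(1)$ and the quotient is $O(p\,t_{ij}e^{-s})$.

Within distance $\theta/2$ of the horizontal sides, the integrand is analytic and bounded by $e^{O(L)}$. Fact A.2 replaces the integral by a sum over $\tilde O(1)$ nodes, which are the same for all pairs.

**Step 2: separating $i$ from $j$.** Fix a node $\zeta$. The number $-1$ and the three terms of $J_{ij}(\zeta)$ lie in a sector of opening $\pi-\theta$ that does not depend on $i,j$. After multiplication by a fixed complex number of modulus one, $J_{ij}(\zeta)-1$ becomes
$$Z_{ij}=Z_0+Ar_{ij}^2+Z_i+Z_j,$$
where $|Z_0|=1$ and each of the four terms lies in the sector $|\arg|\le\pi/2-\theta/2$. In particular, $\operatorname{Re}Z_{ij}\ge\sin(\theta/2)$. We have
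$$\frac1{Z_{ij}}=\int_{\mathbb R}\exp(s-e^sZ_{ij})\,ds.$$
The part outside some range $|s|\le O(L)$ is negligible. The integrand is analytic and bounded by $O(\theta^{-2})$ for $|\operatorname{Im}s|\le\theta/4$. Fact A.2 therefore replaces $1/Z_{ij}$ by a combination of $\tilde O(1)$ products
$$e^{-qZ_0}\,e^{-qZ_i}\,e^{-qZ_j}\,e^{-qAr_{ij}^2},\qquad q>0.$$
Every factor has modulus at most one. The remaining factors $g(e^\zeta)$, $J_{ij}'(\zeta)$ and $z_{ij}$ are sums of $O(1)$ products of a function of $i$ and a function of $j$.

**Step 3: Gaussian sums.** It remains to evaluate, for all $i$, $\tilde O(1)$ sums of the form $\sum_jc_je^{-A'r_{ij}^2}$. Here $|c_j|\le e^{O(L)}$ and $\operatorname{Re}A'\ge|A'|\sin(\theta/2)$.

Use a grid of side $(C''L/\operatorname{Re}A')^{1/2}$. Pairs in cells that do not touch are negligible. The other pairs have $|A'|r_{ij}^2=O(L/\theta)$, so a Taylor polynomial of degree $O(L/\theta)$ approximates the exponential with negligible error. Since $k$ is fixed, this polynomial has $\tilde O(1)$ monomials in $(x_i,x_j)$. The sums can thus be read from the $c_j$-weighted moments of the positions in each nonempty cell. This takes $\tilde O(d)$ work and $\tilde O(1)$ depth. ∎

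### B.11 Proof of Lemma 5.2

**1.** By Proposition 3.2, $\Phi_\mu(y+\delta)-\Phi_\mu(y)\ge-\nu\|\delta\|_y+\|\delta\|_y^2/K$ whenever $\|\delta\|_y\le1/K$. The right side is nonnegative on the boundary of this ball, so by convexity the minimum of $\Phi_\mu$ is attained in the ball. The right side is always at least $-K\nu^2/4$.

**2.** The state is admissible by Lemma 2.2. A steepest descent step of length $s\le1/K$ lowers the energy by at least $\nu s-Ks^2$. If $\nu>K^{-2}$, the choice $s=K^{-3}/2$ would gain more than $K^{-5}/4$. So $\nu\le K^{-2}$, and the choice $s=\nu/(2K)$ gives $\nu^2\le4K\operatorname{gap}(y)$.

Let $g=\nabla\Phi_\mu(y)$ and $\delta=-B_y\hat g/(2K)$. Since $\mu\ge e^{-L}$, we have $(\|\hat g-g\|_y^*)^2\le e^{-2L}$. By (9), $\|\delta\|_y^2\le B_y[\hat g]/(4K^2)\le K^{-2}$. The energy therefore drops by at least
$$\frac{2g^\top B_y\hat g-B_y[\hat g]}{4K}=\frac{B_y[g]-B_y[\hat g-g]}{4K}\ge\frac{\nu^2}{4K^2}-e^{-2L}\ge\frac{\operatorname{gap}(y)}{K^3}-e^{-2L}.$$
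The last step uses part 1. ∎

### B.12 Proof of Lemma 5.3

Drop the pair indices and use primes for the new state. The soft distance increases with $r$, so Lemma 2.1 gives $t\le t'\le(1+\xi)t$. Each $\sigma_{ih}(t)$ is thus multiplied by a factor in $[(1+\xi)^{-p},1]$. The directions of the $z_{ij}$ are unchanged. Hence $\|\cdot\|_{y'}$ and $\|\cdot\|_y$ agree up to a constant factor, and it suffices to bound the change of the gradient.

The term $\mu x-a$ is unchanged. The force $z/t$ changes by a vector of length $r'/t'-r/t$, and we claim that this is at most $2p\xi W/t$. If $r\le t/2$, then $W/t\ge\frac34$ and the length is at most $\xi$. If $r>t/2$, then $r'/t'+r/t\ge1$, and (3) gives
$$\frac{r'}{t'}-\frac rt\le\frac{r'^2}{t'^2}-\frac{r^2}{t^2}=\frac Wt-\frac{W'}{t'}\le(p+1)\xi\frac Wt.$$

By Cauchy–Schwarz and (5), the inner product of the change of $\nabla_x\Phi$ with any $v$ is at most
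$$p\xi\sum_{i,j}W_{ij}\frac{\|v_i-v_j\|}{t_{ij}}\le p\xi\Big(\sum_{i,j}W_{ij}\Big)^{1/2}\big(2\mathcal E(v)\big)^{1/2}=O\big(p\xi\sqrt{dH}\big)\,\mathcal E(v)^{1/2}.$$
Finally, each of the $d(H+1)$ loads changes by at most $3p\xi$. ∎

### B.13 Proof of Theorem 1.1

**Initialization.** At $x=0$, symmetry and strict convexity imply that the optimal $\beta_{ih}$ does not depend on $i$. By (4) and part 1 of Lemma 2.2, it lies in $[-8L,8L]$. Step 1 is therefore a convex problem in $H+1$ variables, which the ellipsoid method solves to error $e^{-O(L)}$ in $\tilde O(1)$ operations. The Hessian in $\beta$ is at most $(pd+1)I$, so this yields the required gradient bound.

The initial state is admissible, and $\nu^2\le\|a\|^2e^{-2L}+e^{-2L}\le K^{-6}$. Part 1 of Lemma 5.2 gives $\operatorname{gap}(y)\le K^{-5}/4$.

**Invariant.** Suppose $\operatorname{gap}(y)\le K^{-5}/4$ on entering step 2. By part 2 of Lemma 5.2, this bound persists throughout the step. All iterates are therefore admissible. At the end of the step, $\operatorname{gap}(y)\le(1+K^3)e^{-2L}\le e^{-L}$, and so $\nu^2\le4Ke^{-L}$.

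After step 4, Lemma 5.3 and the choice of $\xi$ give $\nu\le K^{-3}$. In particular, $\|\nabla_\beta\Phi_\mu\|_\infty\le\frac14$. The soft distances are at most $(1+\xi)e^{L-1}\le e^L$, so the new state is admissible. Part 1 of Lemma 5.2 restores the invariant.

**Output and cost.** By part 3 of Lemma 2.2, the output is within $\varepsilon$ of $u^\star$. Multiplying it by $\lambda$ gives error at most $\lambda\varepsilon\le\varepsilon\|w\|$. There are $O(L/\xi)=\tilde O(\sqrt d)$ rounds. By Theorem 4.4 and Proposition 5.1, each takes $\tilde O(d)$ work and $\tilde O(1)$ depth. ∎

### B.14 Proof of Proposition 6.1

Let $T=d(8m)^{m+1}$. Map each vector $b$ of the first set to the row $(b,\mathbf 1-b,\mathbf 0,0)$, and each vector $b'$ of the second set to $(b',\mathbf 0,\mathbf 1-b',T)$. The squared distance between two such rows is $T^2+s$, where $s=2m-2\langle b,b'\rangle$. Let $N_s$ count the cross pairs with a given $s$. We must decide whether $N_{2m}>0$.

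Let $u=\operatorname{prox}_{\alpha\mathcal R}(w)$, with $\lambda d\le1$. The optimality condition is $(w_i-u_i)/\lambda=\sum_jg_{ij}$, where $g_{ij}=-g_{ji}$ is a subgradient of the norm at $u_i-u_j$. Sum the last coordinate over the second set. Terms inside that set cancel. Each row moves by at most $\lambda d$, so the result is within $O(\lambda d^3)$ of
$$\sum_sN_s\Big(1+\frac s{T^2}\Big)^{-1/2}=\sum_{q\ge0}(-1)^q\binom{2q}q\frac{m_q}{(2T)^{2q}},\qquad m_q=\sum_sN_ss^q.$$
With $\lambda$ and $\varepsilon$ of size $2^{-\mathrm{poly}(m,\log d)}$, we learn this number to error $(2T)^{-4m}/4$.

The integers $\binom{2q}qm_q$ are at most $d^2(8m)^q$. Suppose the terms before index $q\le2m$ are known. Subtract them and multiply by $(2T)^{2q}$. The terms after index $q$ then total at most $2d^2(8m)^{2m+1}/(4T^2)<\frac14$, so rounding reveals $m_q$. The moments $m_0,\dots,m_{2m}$ determine $N_0,\dots,N_{2m}$ through a Vandermonde system. ∎
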